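# Geometric convergence of generalized policy iteration with physics-informed neural networks for degenerate controlled diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the GPI-PINN algorithm of Dupret and Hainaut, which alternately trains a value network and a control network. Their convergence theorem has no rate and assumes pointwise stopping tests, exact approximation and global optimization. We show that averaged stopping tests give geometric convergence, provided the control network has bounded derivatives and the sampling law is exponentially weighted in time. The diffusion may be controlled and arbitrarily degenerate. The limiting error is a fixed multiple of the best error in the control class, plus the training tolerances, and for exact steps we find the sharp threshold for the time weight. When no regular optimal control exists, we prove that a Sobolev penalty on the control network brings the iteration arbitrarily close to the viscosity solution, without artificial diffusion or a monotone discretization. For convex or relaxed problems, this gives a guarantee for finite networks trained by stochastic gradient descent.

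*Keywords:* Stochastic optimal control, Policy iteration, Physics-Informed Neural Networks, Degenerate diffusions, Viscosity solutions

## 1. Introduction

Physics-Informed Neural Networks (PINNs) are widely used for high-dimensional Hamilton–Jacobi–Bellman (HJB) equations, see Sirignano and Spiliopoulos (2018) and Raissi et al. (2019). When the minimizer of the Hamiltonian has no closed form, two networks are trained in turn. The *critic* is fitted to the linear equation of the current control, and the *actor* lowers the mean Hamiltonian of the current critic (Al-Aradi et al., 2022). In the GPI-PINN algorithm of Dupret and Hainaut (2026), cited below as [DH], both steps are stopped early, following Duan et al. (2023).

Theorem 3.4 of [DH] states that both networks converge uniformly, on a compact domain and for non-negative costs. It assumes that gradient descent reaches global minima ([DH, Assumption 3.1]), that approximation errors can be ignored ([DH, Assumption 3.3]), and that the stopping tests hold at every point. It gives no rate, and its proof needs a classical solution. The experiments in [DH] use averaged tests, which the theorem does not cover.

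The main difficulty is that the actor depends on the Hessian of the critic. Without ellipticity, a small residual gives no control on this Hessian. We never estimate it. The loss of the actor is an integral, so the derivatives can be moved onto the actor, whose regularity is chosen by the user.

We make three contributions.

1. Theorem 3.2 gives a geometric rate under averaged early termination, with explicit optimization and approximation errors. This bound needs no ellipticity, convexity, compactness, sign condition or classical solution. In the regular case it yields locally uniform convergence of both networks.
2. Theorem 3.3 treats problems whose optimal control may be discontinuous and whose value function is only a viscosity solution. With a Sobolev penalty on the actor, the iteration converges geometrically to a feedback whose cost is within $O(\delta)$ of the optimum in every local average at scale $\delta$.
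3. Corollary 4.1 removes both assumptions of [DH] for convex or relaxed problems.

Section 2 gives the setting and reviews earlier work. Section 3 states the algorithm and the theorems, and Section 4 treats trained networks. Section 5 shows that the time weight, the bound on the actor and the local average cannot be omitted. Section 6 discusses optimal liquidation and Section 7 concludes. The theorems are proved in the Appendix.

## 2. Stochastic optimal control

Let $\mathbb X$ be $\mathbb R^n$ or the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. Write $y=(t,x)\in\bar Q=[0,T]\times\mathbb X$, and let $\mathbb U\subseteq\mathbb R^m$ be closed. For a progressively measurable, square-integrable, $\mathbb U$-valued control $\alpha$, the state solves

$$dX_r=f(r,X_r,\alpha_r)\,dr+\sigma(r,X_r,\alpha_r)\,dW_r,\qquad X_t=x. \tag{2.1}$$

The value function is

$$V(t,x)=\inf_\alpha\mathbb E\Big[\int_t^T\ell(r,X_r,\alpha_r)\,dr+\phi(X_T)\Big].$$

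As in [DH], the data are continuous, $f$ and $\sigma$ are Lipschitz in $x$ with linear growth in $(x,a)$, and $\ell,\phi$ have quadratic growth. We suppose $V\ge -C(1+|x|^2)$, which holds if the costs are non-negative or $\mathbb U$ is compact. No lower bound on $\sigma\sigma^\top$ is assumed.

### 2.1. Feedback controls and critics

A *smooth feedback* is a continuous map $u:\bar Q\to\mathbb U$ of linear growth such that $f^u(y)=f(y,u(y))$ and $\sigma^u(y)=\sigma(y,u(y))$ have bounded continuous $x$-derivatives of orders one and two. Its cost $V^u$ satisfies $V^u\ge V$. A *critic* is a function $v\in C^{1,2}(\bar Q)$ such that $v,v_t,v_x,v_{xx}$ have quadratic growth. The generator and the modified Hamiltonian are

$$L^uv=v_t+f^u\cdot v_x+\tfrac12\operatorname{Tr}\big[\sigma^u\sigma^{u\top}v_{xx}\big],\qquad \tilde{\mathcal H}(v,u)=L^uv+\ell(\cdot,u).$$

We use the same notation for a constant action $a\in\mathbb U$. Dynkin's formula gives

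$$V^u(y)-v(y)=\mathbb E^u_y\Big[\int_t^T\tilde{\mathcal H}(v,u)(r,X_r)\,dr+\phi(X_T)-v(T,X_T)\Big]. \tag{2.2}$$

We use two classical facts, neither of which needs ellipticity.

**(F1)** (Krylov, 1980, Section 2.9.) Let $u$ be a smooth feedback. Let $g,\psi$ and their first two $x$-derivatives be bounded and continuous. Then $w(y)=\mathbb E^u_y[\int_t^Tg(r,X_r)dr+\psi(X_T)]$ is $C^{1,2}$ and solves $L^uw=-g$, $w(T,\cdot)=\psi$. The functions $w,w_x,w_{xx}$ are bounded in terms of $T$ and the assumed bounds. The same holds for higher derivatives when the data are smoother.

**(F2)** (Kunita, 1990, Section 4.6, and Sobolev embedding.) Let $\mathbb X=\mathbb T^n$, let $\mathbb U$ be compact and let $f,\sigma$ be smooth. For a fixed control process $\alpha$, the solution of (2.1) has a version for which $x\mapsto X_r(x)$ is a smooth diffeomorphism. For each $j$, all moments of $\|DX_r\|_{C^j}+\|(DX_r)^{-1}\|_\infty$ are bounded uniformly in $t,r,\alpha$.

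### 2.2. Literature review

For exact policy iteration, Jacka and Mijatović (2017) prove convergence under compactness hypotheses on the iterates. Kerimkulov et al. (2020) obtain an exponential rate and stability for drift control, using exponentially weighted norms. Controlled diffusion is treated by Miao (2026) and in the preprints arXiv:2612.40236 and arXiv:2612.43583. Gomes et al. (2026) prove local quadratic convergence for uniformly parabolic fully nonlinear equations. These last works improve the control pointwise and, to our knowledge, rely on ellipticity. Possamaï and Tangpi (2024) handle volatility control with a different iteration. Degenerate equations have been approached through finite differences with numerical viscosity (Tang et al., 2023; Guo et al., 2025; Yang and Kim, 2026).

For inexact and neural schemes, Kim et al. (2025) and Jiao et al. (2026) propagate solver errors through the iteration. Nakano (2026) proves convergence of residual minimizers when the solution is classical. Cipriani and Schmocker (2026) analyze stochastic gradient descent (SGD) under ellipticity and a Polyak–Łojasiewicz condition. Cohen et al. (2025) derive the infinite-width limit of an actor-critic method and show that its fixed points are optimal under a convexity-type condition. We know of no earlier global rate for the undiscretized iteration with degenerate controlled diffusion and averaged losses.

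We borrow several ideas. Comparing the sampling law with occupation measures is standard in discrete time (Kakade and Langford, 2002; Munos, 2003). Lemma 3.1 is a form of the representation of an excessive measure as a potential, and is related to the density functions of Rantzer (2001). The proof of Theorem 3.3 quantifies the principle of Lions (1983) that distributional subsolutions lie below the value function.

## 3. Generalized policy iteration with averaged tests

Let $\mu$ be a positive $C^2$ probability density on $\mathbb X$ with a finite fourth moment and $|D\mu|\le C\mu$. For $\lambda>0$, put $\Lambda=\lambda/(1-e^{-\lambda T})$ and define the probability measures

$$\mu_1(dt,dx)=\Lambda e^{-\lambda(T-t)}\mu(x)\,dt\,dx,\qquad \nu=e^{-\lambda T}\,\delta_0\otimes\mu+(1-e^{-\lambda T})\,\mu_1 .$$

Interior points are sampled from $\mu_1$ and terminal points from $\mu$. Errors are measured in $\|\cdot\|=\|\cdot\|_{L^1(\nu)}$. For $p\in\{1,2\}$, the losses are

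$$\mathcal R_p(v,u)=\Lambda^{-1}\|\tilde{\mathcal H}(v,u)\|_{L^p(\mu_1)}+\|v(T,\cdot)-\phi\|_{L^p(\mu)},$$

$$\mathcal M(v,u)=\Lambda^{-1}\int\tilde{\mathcal H}(v,u)\,d\mu_1+\int\big(\phi-v(T,\cdot)\big)\,d\mu .$$

Up to constant factors, $\mathcal R_2^2$ is equivalent to the PINN loss $\mathcal L_1$ of [DH]. Up to a factor and a term independent of $u$, $\mathcal M$ is their actor loss $\mathcal L_2$. We set $\mathcal M_0=\mathcal M$. A penalized loss $\mathcal M_\tau$ is defined in Section 3.2.

---

**Algorithm 1** GPI-PINN with averaged early termination

Choose a class $\Pi$ of smooth feedbacks, $u_0\in\Pi$, a critic $v_0$, a margin $\gamma\in(0,1]$ and tolerances $\varepsilon_k\ge0$. For $k=0,1,\dots$:

**Step 1.** Train the critic until

$$\mathcal R_p(v_{k+1},u_k)\le(1-\gamma)\,|\mathcal M(v_k,u_k)|+\varepsilon_k. \tag{3.1}$$

**Step 2.** Train the actor within $\Pi$ until

$$\mathcal M_\tau(v_{k+1},u_{k+1})\le(1-\gamma)\,\mathcal M_\tau(v_{k+1},u_k)+\gamma\inf_{u\in\Pi}\mathcal M_\tau(v_{k+1},u)+\varepsilon_k. \tag{3.2}$$

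---

A *run* is any sequence satisfying (3.1) and (3.2), whatever the architecture and the optimizer. In the setting of [DH], one has $\tilde{\mathcal H}\le0$ and $v(T,\cdot)=\phi$. For $p=1$ and $\tau=\varepsilon_k=0$, the two conditions are then the averaged tests used in their experiments, with a margin $\gamma$. Some margin is needed, since otherwise the tests are passed by not moving.

### 3.1. Bounded actors

For a smooth feedback $u$, define

$$\kappa_u=\frac1\mu\Big(\frac12\sum_{i,j}\partial_{x_ix_j}\big[(\sigma^u\sigma^{u\top})_{ij}\,\mu\big]-\operatorname{div}_x(f^u\mu)\Big).$$

**Assumption A.** *There is $K>0$ such that $|\kappa_u|\le K$ on $\bar Q$ for all $u\in\Pi$.*

This is a constraint that the user imposes on the class. On the torus with smooth coefficients, it holds for every fixed architecture with smooth activations and bounded weights. On $\mathbb R^n$, take $\mu\propto(1+|x|^2)^{-(n+5)/2}$. It then suffices that $f^u(t,0)$, $\sigma^u(t,0)$, $D_xf^u$, $D_x\sigma^u$ and $D^2_x(\sigma^u\sigma^{u\top})$ be uniformly bounded. If only the drift is controlled, $K$ involves no second derivative of the actor.

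The next lemma says that the sampling law is the occupation measure of *every* actor in $\Pi$, each started from a law close to $\nu$.

**Lemma 3.1.** *Let Assumption A hold, $q=K/\lambda<1$ and $u\in\Pi$. Then $\nu_u=\nu-\Lambda^{-1}\kappa_u\mu_1$ satisfies $(1-q)\nu\le\nu_u\le(1+q)\nu$. For $g\in L^1(\mu_1)$ and $\psi\in L^1(\mu)$,*

$$\int\mathbb E_y^u\Big[\int_t^Tg(r,X_r)\,dr+\psi(X_T)\Big]\nu_u(dy)=\Lambda^{-1}\int g\,d\mu_1+\int\psi\,d\mu. \tag{3.3}$$

*In particular, for every critic $v$,*

$$\mathcal M(v,u)=\int(V^u-v)\,d\nu_u,\qquad \int|V^u-v|\,d\nu_u\le\mathcal R_1(v,u)\le \mathcal R_2(v,u). \tag{3.4}$$

We now state the first main result. Put

$$a_k=\|V^{u_k}-V\|,\qquad e_k=\|v_k-V\|,\qquad E_k=a_k+\tfrac{\gamma}{10}e_k,\qquad \bar a=\inf_{u\in\Pi}\|V^u-V\|.$$

**Theorem 3.2.** *Let Assumption A hold, and consider a run with $\tau=0$ and $\lambda>K$.*

*(i) If $\lambda\ge120K/\gamma^2$, then for all $k$,*

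$$E_k\le\Big(1-\frac\gamma4\Big)^kE_0+8\bar a+3\sum_{j<k}\Big(1-\frac\gamma4\Big)^{k-1-j}\varepsilon_j. \tag{3.5}$$

*(ii) If the steps are exact, that is $\gamma=1$ and $\varepsilon_k=0$, then*

$$a_{k+1}\le\frac{2K}{\lambda-K}\,a_k+\frac{\lambda+K}{\lambda-K}\,\bar a .$$

*Thus, when $\bar a=0$, convergence is geometric for $\lambda>3K$. The constant $3$ cannot be lowered.*

*(iii) Suppose that $V$ is a critic, that $\tilde{\mathcal H}(V,a)(y)\ge0$ with equality exactly at one action $a=u^*(y)$, and that $v_k,u_k$ are bounded and Lipschitz on each compact set, uniformly in $k$. If $E_k\to0$, then $v_k\to V$ and $u_k\to u^*$ uniformly on each compact $D\subseteq\bar Q$. If also $\tilde{\mathcal H}(V,a)\ge c|a-u^*|^2$ with $c>0$, then*

$$\sup_D|v_k-V|+\sup_D|u_k-u^*|\le C_D\,E_k^{1/(n+3)}.$$

The proofs of Lemma 3.1 and Theorem 3.2 are in Appendix 8.1. The idealized setting of [DH] corresponds to $\bar a=0$ and $\varepsilon_k=0$. In general, $\Pi$ only has to contain one good feedback. It need not contain or approximate the pointwise minimizers for the intermediate critics.

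### 3.2. Penalized actors

If the optimal control is discontinuous, making $\bar a$ small may force $K$, and hence $\lambda$, to be large. The measure $\nu$ then gives little weight to early times, and (3.5) no longer implies accuracy there. A penalty on the actor resolves this.

**Assumption B.** *$\mathbb X=\mathbb T^n$ and $\mu$ is uniform. The set $\mathbb U$ is compact and convex with non-empty interior. The data are $C^\infty$, the functions $f$ and $\sigma\sigma^\top$ are affine in the action, and $\ell$ is convex in the action.*

The structural part of this assumption can be arranged by relaxation. Given a smooth problem with a compact action set, choose finitely many actions $b_i$. Take as the new action a probability vector $(\pi_i)$ with $\pi_i\ge\theta>0$. Use the drift $\sum_i\pi_if(\cdot,b_i)$, the cost $\sum_i\pi_i\ell(\cdot,b_i)$ and the block matrix $(\sqrt{\pi_i}\,\sigma(\cdot,b_i))_i$. As the $b_i$ fill the action set and $\theta\to0$ fast enough, the minimized Hamiltonians converge. The value functions then converge uniformly, by stability of viscosity solutions (Fleming and Soner, 2006).

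Fix an integer $s>n/2+2$, and norm $H^s(\mathbb T^n;\mathbb R^m)$ by $\|w\|_s^2=\int(|D^sw|^2+|w|^2)\,d\mu$. Let $\mathcal U$ be the set of $\mathbb U$-valued feedbacks that are continuous from $[0,T]$ into $H^s$. They are smooth feedbacks, since $H^s\subset C^2$. Set

$$\|u\|_*^2=\int_0^T\|u(t,\cdot)\|_s^2\,\Lambda e^{-\lambda(T-t)}dt,\qquad \mathcal M_\tau(v,u)=\mathcal M(v,u)+\frac{\tau}{2\Lambda}\|u\|_*^2 .$$

Let $\rho_\delta$ be the periodization of $\exp(-\sqrt{1+|x|^2/\delta^2})$, normalized by $\int\rho_\delta\,d\mu=1$. We write $\rho_\delta*g$ for convolution in $x$ with respect to $\mu$.

**Theorem 3.3.** *Let Assumption B hold, and let $\delta\in(0,1]$, $\tau=\delta^{2s+1}$ and $p=2$. There is a feedback $u^\circ\in\mathcal U$, depending only on the data, $s$ and $\delta$, with the following property. For every $K$ and $\gamma$ there is $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $\Pi\subseteq\mathcal U$ satisfies Assumption A, then every run satisfies $\|u_k-u^\circ\|_*\le C'\Delta_k^{1/2}$ and*

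$$\sup_{\bar Q}\ \rho_\delta*|V^{u_k}-V|+\int_0^T\!\!\int|v_k-V|\,d\mu\,dt\ \le\ C\delta+C'\Delta_k^{1/2}. \tag{3.6}$$

*Here, with $\bar d=\inf_{u\in\Pi}\|u-u^\circ\|_*$,*

$$\Delta_k=\Big(1-\frac\gamma4\Big)^k\big(1+\|u_0\|_*^2+\|v_0\|^2\big)+\bar d+\bar d^{\,2}+\sum_{j<k}\Big(1-\frac\gamma4\Big)^{k-1-j}(\varepsilon_j+\varepsilon_j^2).$$

*The constant $C$ depends only on the data and $s$. The constant $C'$ also depends on $\delta,\gamma,\lambda$, but not on $\Pi$ or the run.*

The proof is in Appendix 8.2. Nothing is assumed about the regularity of $V$ or the existence of an optimal feedback. Since $u^\circ$ is regular, $\bar d$ can be made arbitrarily small while $K$ and $\lambda$ stay fixed.

## 4. Neural network implementation

On the torus, consider the neurons $\tanh(w_i\cdot(t,\cos x,\sin x)+c_i)$, where cosine and sine act coordinatewise. We fix a dense sequence of hidden weights $(w_i,c_i)$; independent Gaussian draws are almost surely dense. Let $\mathcal N_N$ be the span of the first $N$ neurons. By Hornik (1991, Theorem 3), shallow tanh networks approximate smooth functions with any finite number of derivatives on compact sets. Hence $\bigcup_N\mathcal N_N$ is dense in $C^j(\bar Q)$ for every $j$.

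We train the output weights. Each step of Algorithm 1 now consists of a fixed number $J$ of projected SGD updates, followed by averaging. No test is checked.

**Corollary 4.1.** *Let Assumption B hold and $\eta>0$. There are $\tau$, $\lambda$, compact convex sets $\Pi\subset(\mathcal N_N)^m$ and $\mathcal V\subset\mathcal N_{N'}$ of actors and critics, learning rates, and integers $J,k^*$ such that, starting from $v_0=0$ and any $u_0\in\Pi$,*

$$\mathbb E\int_0^T\!\!\int\big(|v_k-V|+|V^{u_k}-V|\big)\,d\mu\,dt\le\eta\qquad\text{for all }k\ge k^*.$$

*If $V$ is as in Theorem 3.2(iii) and $u^*\in C^2(\bar Q)$, one can take $\tau=0$ and obtain instead*

$$\mathbb E\Big[\sup_{\bar Q}|v_k-V|+\sup_{\bar Q}|u_k-u^*|\Big]\le\eta\qquad\text{for all }k\ge k^*.$$

*Proof.* Choose $\delta$ with $C\delta\le\eta/4$ and $CT\delta\le\eta/4$. Let $\Pi$ consist of the $\mathbb U$-valued elements of $(\mathcal N_N)^m$ with $\sup_t\|u(t,\cdot)\|_s\le1+\sup_t\|u^\circ(t,\cdot)\|_s$. Assumption A holds with $K$ independent of $N$, so we can fix $\gamma=1$ and $\lambda\ge\lambda_0$. Contracting $u^\circ$ slightly towards an interior point of $\mathbb U$, mollifying, and using density shows that $\bar d\to0$ as $N\to\infty$. Fix $N$ large.

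By (F1), the set $\{V^u:u\in\Pi\}$ is bounded in $C^3(\bar Q)$, hence precompact in $C^2(\bar Q)$. For $N'$ large and a large ball $\mathcal V\subset\mathcal N_{N'}$, the quantity $\sup_{u\in\Pi}\min_{v\in\mathcal V}\mathcal R_2(v,u)$ is therefore as small as we wish.

In Step 1 we minimize $\Lambda^{-2}\|\tilde{\mathcal H}(v,u)\|^2_{L^2(\mu_1)}+\|v(T,\cdot)-\phi\|^2_{L^2(\mu)}$, which lies between $\mathcal R_2^2/2$ and $\mathcal R_2^2$. It is convex in $v$. By Assumption B, $\mathcal M_\tau(v,u)$ is convex in $u$. Both losses have unbiased sampled gradients that are bounded on $\mathcal V\times\Pi$.

For such problems, averaged projected SGD with learning rate proportional to $J^{-1/2}$ has expected excess loss $O(J^{-1/2})$ from any starting point (Nemirovski et al., 2009, Section 2.2). Thus (3.1) and (3.2) hold with random tolerances, and $\sup_k\mathbb E[\varepsilon_k+\varepsilon_k^2]$ can be made arbitrarily small. Since (3.6) holds pathwise, taking expectations proves the first claim.

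For the second claim, replace the bound defining $\Pi$ by $\|u\|_{C^2}\le1+\|u^*\|_{C^2}$. Again $K$ is independent of $N$, and $\bar a\to0$ by (2.2) with $v=V$. By (F1), the $V^u$ have $C^1$ norms at most some $M$ independent of $N$. Intersect $\mathcal V$ with $\{\|v\|_{C^1}\le M+1\}$. Now (3.5) makes $\mathbb E[E_k]$ arbitrarily small.

The proof of Theorem 3.2(iii) applies to any sequence of pairs obeying these bounds. So the uniform errors tend to zero with $E_k$, uniformly over such pairs. They are also bounded, and Markov's inequality concludes. $\square$

## 5. Three comparative examples

All three examples are on the circle, with non-negative costs.

**Example 1: the threshold $3K$ is sharp.** Let $\mu$ be uniform, $\sigma=0$, $\phi=0$ and $\mathbb U=\{-1,0,1\}$. Put $f(x,\pm1)=\mp\sin x$ and $f(x,0)=-\frac12\sin2x$. Let $\Pi$ consist of the three constant feedbacks. Then $\kappa_{\pm1}=\pm\cos x$ and $\kappa_0=\cos2x$, so $K=1$. For $\eta>0$, define

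$$w_\pm(t,x)=\psi(t)\,b_\pm(x),\qquad \psi(t)=e^{T-t}-1,\qquad b_\pm(x)=(1+\eta\mp\cos x)^{-1/2}.$$

Set $\ell(\cdot,0)=0$ and $\ell(\cdot,\pm1)=-L^{\pm1}w_\pm$. These last costs are positive, because

$$f(x,\pm1)\,\frac{b_\pm'}{b_\pm}=\frac{\sin^2x}{2(1+\eta\mp\cos x)}\le1 .$$

Hence $V=0$, $\bar a=0$ and $V^{\pm1}=w_\pm$.

As $\eta\to0$, the normalized densities $b_+$ and $b_-$ concentrate at $0$ and $\pi$ respectively. Let $I=\int_0^Te^{\lambda t}\psi(t)\,dt$. The identity in (3.4) holds here for every $\lambda>0$, by integration by parts. After division by a common positive factor, it gives

$$\mathcal M(w_+,1)=0,\qquad \mathcal M(w_+,0)\to-\psi(0)-(\lambda-1)I,\qquad \mathcal M(w_+,-1)\to-2I .$$

For small $\eta$, the action $-1$ is thus the unique minimizer provided $(3-\lambda)I>\psi(0)$. For every $\lambda<3$ this holds when $T$ is large, since

$$\liminf_{T\to\infty}\frac{I}{\psi(0)}\ge\int_0^\infty e^{(\lambda-1)t}dt>\frac1{3-\lambda}.$$

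By symmetry, the exact iteration started at $1$ alternates between $1$ and $-1$ forever, although $\Pi$ contains the optimal control. The same computation with $\lambda=0$ covers uniform sampling in time.

**Example 2: the actor must be constrained.** Let $\mathbb U=[0,1]$, $f=0$, $\sigma=\sqrt2\,a$, $\ell=(T-t)(1-a^2)$ and $\phi=0$. Then $V=0$, and the constant action $1$ is optimal.

Choose a smooth periodic $r\ge0$ with mean one, supported in $\{\cos x>1/2\}$. Put $r_+(x)=r(Nx)$ and $r_-(x)=r(Nx+\pi)$. Let $g_\pm$ be the periodic solution of $g_\pm''=1-r_\pm$ with minimum zero, so that $0\le g_\pm\le CN^{-2}$. The critics $v_\pm=\frac12(T-t)^2+(T-t)g_\pm$ satisfy the terminal condition, and

$$\tilde{\mathcal H}(v_\pm,a)=-g_\pm-a^2(T-t)\,r_\pm .$$

Let $u_\pm$ be smooth, equal to $1$ on the support of $r_\pm$ and to $0$ on that of $r_\mp$. Then $u_\pm$ minimizes the Hamiltonian of $v_\pm$ at every point, and $|\tilde{\mathcal H}(v_\mp,u_\pm)|\le CN^{-2}$.

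The cycle $u_+,v_-,u_-,v_+,\dots$ therefore has exact improvement steps and uniformly small evaluation residuals. Yet $v_\pm-V\ge\frac12(T-t)^2$ for every $N$. Without a constraint on the actor, arbitrarily small approximation errors can cause an error of order one, for any sampling law.

**Example 3: the average in (3.6) is necessary.** Let $T=1$, $\mathbb U=[-1,1]$, $f=a$, $\sigma=\ell=0$ and $\phi=1+\cos x$. Assumption B holds, and $V(0,\cdot)\le1+\cos1$. For any smooth feedback $u$, solving the dynamics backwards from $(1,0)$ gives a point $x$ with $V^u(0,x)=2$. So the costs of smooth feedbacks cannot converge uniformly to $V$. By (2.2), neither can critics with $\tilde{\mathcal H}\le0$ and $v(T,\cdot)=\phi$. The uniform conclusion of [DH, Theorem 3.4] thus requires a regularity hypothesis.

## 6. An example in mathematical finance

In the multi-asset liquidation model of [DH, Section 6.1], the reduced state is the inventory, with $dX_t=-u_t\,dt$. There is no diffusion, so results based on ellipticity do not apply. Consider the version with trading rates in $[0,\bar u]^n$ and no sign constraint on the inventory. Take $\mu\propto\exp(-\sqrt{1+|x|^2})$.

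Here $\kappa_u=\operatorname{div}_xu+u\cdot D\log\mu$. For actors that are $L$-Lipschitz in $x$, Assumption A holds with $K=nL+\sqrt n\,\bar u$. With $\gamma=1$ and $\lambda=120K$, Theorem 3.2 gives

$$\int(V^{u_k}-V)(0,\cdot)\,d\mu\le e^{\lambda T}\Big[(3/4)^kE_0+8\bar a+12\sup_j\varepsilon_j\Big]$$

for all the nonlinear impact functions of that model. The first term falls below $\eta$ after $O(KT+\log(E_0/\eta))$ iterations, and $K$ is linear in the number of assets for fixed $L$ and $\bar u$.

## 7. Conclusion

With a bounded actor and an exponential time weight, GPI-PINN converges geometrically under averaged tests, up to explicit error terms, for degenerate controlled diffusions. A Sobolev penalty extends this to problems with no classical solution.

Some limits remain. Errors at early times carry the factor $e^{\lambda T}$, and we do not claim that widths or sample sizes are polynomial in the dimension. Theorem 3.3 is proved on the torus. Corollary 4.1 trains only output weights and uses exact projections onto convex sets. State constraints are not treated.

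## 8. Appendix

### 8.1. Proof of Lemma 3.1 and Theorem 3.2

**First part.** We prove Lemma 3.1. Since $\nu\ge(\lambda/\Lambda)\mu_1$, we have $\Lambda^{-1}|\kappa_u|\mu_1\le q\nu$. This gives the bounds on $\nu_u$.

Let $g,\psi$ be smooth with compact support, and let $w$ be as in (F1). Integration by parts in $x$ gives, for each $t$,

$$\int L^uw\,d\mu=\int(w_t+\kappa_uw)\,d\mu.$$

On $\mathbb R^n$, this is justified by a cutoff $\zeta(x/R)$. The terms containing its derivatives vanish as $R\to\infty$, because $w,w_x$ are bounded while $f^u\mu$, $\sigma^u\sigma^{u\top}\mu$ and $D_x(\sigma^u\sigma^{u\top}\mu)$ are integrable.

Multiply by $e^{-\lambda(T-t)}$ and integrate by parts in $t$. This yields

$$-\Lambda^{-1}\!\int g\,d\mu_1=\int\psi\,d\mu-e^{-\lambda T}\!\int w(0,\cdot)\,d\mu-\Lambda^{-1}\!\int(\lambda-\kappa_u)\,w\,d\mu_1=\int\psi\,d\mu-\int w\,d\nu_u,$$

which is (3.3). Finite measures that agree on smooth compactly supported functions are equal, so (3.3) extends to all integrable $g,\psi$.

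The function $\tilde{\mathcal H}(v,u)$ is $O(1+|x|^4)$, hence integrable. Apply (3.3) to (2.2), first as it stands and then with absolute values. This gives (3.4).

**Second part.** We prove (i) and (ii). We use the elementary inequality

$$(1-\gamma)(1+q)\le(1-\gamma/2)(1-q)\qquad\text{for }0\le q\le\gamma/4. \tag{8.1}$$

By (3.4) and (3.1),

$$(1-q)\|v_{k+1}-V^{u_k}\|\le(1-\gamma)(1+q)\|v_k-V^{u_k}\|+\varepsilon_k.$$

For $q\le\gamma/4$, it follows that

$$\|v_{k+1}-V^{u_k}\|\le(1-\gamma/2)\|v_k-V^{u_k}\|+2\varepsilon_k. \tag{8.2}$$

The triangle inequality then gives

$$e_{k+1}\le(1-\gamma/2)e_k+2a_k+2\varepsilon_k. \tag{8.3}$$

For the actor, (3.4) shows that for each $u\in\Pi$,

$$\mathcal M(v_{k+1},u)=\int(V^u-V)\,d\nu_u-\int(v_{k+1}-V)\,d\nu_u .$$

Because $V^u\ge V$, the first integral lies between $(1-q)\|V^u-V\|$ and $(1+q)\|V^u-V\|$. The second differs by at most $qe_{k+1}$ from $\int(v_{k+1}-V)\,d\nu$. This last number does not depend on $u$ and cancels in (3.2). Therefore, for every $q<1$,

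$$(1-q)a_{k+1}\le(1+q)\big[(1-\gamma)a_k+\gamma\bar a\big]+2q\,e_{k+1}+\varepsilon_k. \tag{8.4}$$

For exact steps, $\|v_{k+1}-V^{u_k}\|=0$, so $e_{k+1}=a_k$. Then (8.4) is the inequality in (ii). Its sharpness is Example 1.

Now let $q\le\gamma^2/120$. By (8.1) and (8.4),

$$a_{k+1}\le(1-\gamma/2)a_k+2\gamma\bar a+\tfrac{\gamma^2}{40}e_{k+1}+2\varepsilon_k.$$

Add $\frac\gamma{10}e_{k+1}$ and use (8.3):

$$\begin{aligned}E_{k+1}&\le(1-\tfrac\gamma2)a_k+2\gamma\bar a+2\varepsilon_k+\tfrac\gamma{10}(1+\tfrac\gamma4)\big[(1-\tfrac\gamma2)e_k+2a_k+2\varepsilon_k\big]\\&\le(1-\tfrac\gamma4)E_k+2\gamma\bar a+3\varepsilon_k .\end{aligned}$$

Iterating proves (3.5).

**Third part.** We prove (iii). The measure $\mu_1$ has a density bounded below on compact sets. If a bounded Lipschitz function $g$ has $|g(y)|=S$ at some $y\in D$, then $|g|\ge S/2$ on a subset of $\bar Q$ of volume at least $cS^{n+1}$ near $y$. Hence

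$$\sup_D|g|\le C\Big(\int|g|^j\,d\mu_1\Big)^{1/(n+1+j)},\qquad j=1,2, \tag{8.5}$$

where $C$ depends on $g$ only through its bound and Lipschitz constant near $D$. With $j=1$, this gives $\sup_D|v_k-V|\le CE_k^{1/(n+2)}$.

Next, (3.4) with $v=V$ gives

$$0\le\int\tilde{\mathcal H}(V,u_k)\,d\mu_1\le2\Lambda a_k\longrightarrow0. \tag{8.6}$$

By Arzelà–Ascoli, every subsequence of $(u_k)$ has a locally uniform limit point $u_\infty$. Fatou's lemma and continuity give $\tilde{\mathcal H}(V,u_\infty)=0$ everywhere. Thus $u_\infty=u^*$, the whole sequence converges, and $u^*$ is locally Lipschitz. Under quadratic growth, (8.6) bounds $\int|u_k-u^*|^2d\mu_1$ by $CE_k$. Apply (8.5) with $j=2$. $\square$

### 8.2. Proof of Theorem 3.3

**First part.** We construct $u^\circ$. For $g\in C(\mathbb T^n)$ and a $\mathbb U$-valued $w\in H^s$, put

$$\Phi_t(g,w)=\int\big[\ell(t,\cdot,w)+\kappa_w(t,\cdot)\,g\big]\,d\mu+\frac\tau2\|w\|_s^2 .$$

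For $g\in C^2$, integration by parts shows that the integral is the mean Hamiltonian of $g$ under $w$. By Assumption B, $\kappa_w$ is affine in $w$, and

$$\|\kappa_w-\kappa_{w'}\|_\infty\le C_0\|w-w'\|_s. \tag{8.7}$$

So $\Phi_t(g,\cdot)$ is continuous and strongly convex on a closed convex subset of $H^s$. It has a unique minimizer $P_tg$, and

$$\Phi_t(g,w)-\Phi_t(g,P_tg)\ge\frac\tau2\|w-P_tg\|_s^2. \tag{8.8}$$

Restrict to $|g|\le T\|\ell\|_\infty+\|\phi\|_\infty$, a bound satisfied by every $V^u(t,\cdot)$. Comparison with a constant action gives $\|P_tg\|_s\le B_\tau$ for some constant $B_\tau$. Adding (8.8) for $(t,g)$ and for $(t',g')$ shows that $P_tg$ is continuous in $(t,g)$. For $t=t'$, it gives

$$\|P_tg-P_tg'\|_s\le C_0\tau^{-1}\|g-g'\|_\infty.$$

Hence $\mathcal Tu(t)=P_tV^u(t,\cdot)$ maps the complete set $\{u\in\mathcal U:\sup_t\|u(t,\cdot)\|_s\le B_\tau\}$ into itself. On this set, (F1) bounds $V^u_x$ and $V^u_{xx}$ uniformly. Since $\tilde{\mathcal H}(V^{u'},u')=0$, for $u'$ in this set and any $u\in\mathcal U$ we have

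$$|\tilde{\mathcal H}(V^{u'},u)|\le C_\tau|u-u'|,\qquad \|(V^u-V^{u'})(t,\cdot)\|_\infty\le C_\tau\int_t^T\|(u-u')(r,\cdot)\|_s\,dr. \tag{8.9}$$

The second bound follows from the first and (2.2). Therefore $\mathcal T$ is a contraction for the norm $\sup_te^{bt}\|u(t,\cdot)\|_s$ when $b$ is large. Let $u^\circ$ be its fixed point, and put $v^\circ=V^{u^\circ}$.

**Second part.** We show that $v^\circ$ is almost a subsolution in the sense of distributions. In this part and the next, $C$ depends only on the data and $s$.

Let $\chi>0$ be smooth on $\mathbb T^n$, with $\int\chi\,d\mu=1$ and $|D^j\chi|\le\Theta^j\chi$ for $1\le j\le s$, where $\Theta\ge1$. We claim that

$$\int\chi\,\tilde{\mathcal H}(v^\circ,a)(t,\cdot)\,d\mu\ge-C\tau\Theta^{2s}\qquad\text{for all }t\in[0,T],\ a\in\mathbb U. \tag{8.10}$$

Fix $t$ and $a$, and write $w=u^\circ(t,\cdot)$ and $z=w-a$. For small $h>0$, the function $w-h\chi z$ is $\mathbb U$-valued. Convexity in the action and $\tilde{\mathcal H}(v^\circ,u^\circ)=0$ give, at time $t$,

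$$\tilde{\mathcal H}(v^\circ,w-h\chi z)\le h\chi\,\tilde{\mathcal H}(v^\circ,a).$$

Since $w$ minimizes $\Phi_t(v^\circ(t,\cdot),\cdot)$, letting $h\to0$ yields

$$\int\chi\,\tilde{\mathcal H}(v^\circ,a)\,d\mu\ge\tau\int\big[D^sz\cdot D^s(\chi z)+\chi\,w\cdot z\big]\,d\mu. \tag{8.11}$$

We bound the right side by a weighted Gårding inequality. Put $I_j=\Theta^{-2j}\int\chi|D^jz|^2d\mu$. For $1\le j<s$, one integration by parts gives

$$I_j\le\sqrt n\,(I_{j-1}I_{j+1})^{1/2}+(I_{j-1}I_j)^{1/2}.$$

By Young's inequality, $I_j\le\theta I_{j+1}+C_\theta I_{j-1}$ for every $\theta>0$. Induction on $j$ gives $I_j\le\theta I_{j+1}+C_\theta I_0$, and then $I_j\le\theta I_s+C_\theta I_0$ for all $j<s$. By Leibniz's rule, with $\theta$ small in the last step,

$$\Theta^{-2s}\!\int D^sz\cdot D^s(\chi z)\,d\mu\ \ge\ I_s-C\sum_{j<s}(I_sI_j)^{1/2}\ \ge\ \tfrac12I_s-C\sum_{j<s}I_j\ \ge\ -CI_0 .$$

As $\mathbb U$ is bounded, both $I_0$ and $\int\chi|w\cdot z|\,d\mu$ are at most $C$. So (8.11) implies (8.10).

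**Third part.** We show that $u^\circ$ is nearly optimal. Fix $(t,x_0)$, and a control process $\alpha$ whose cost from $(t,x_0)$ is at most $V(t,x_0)+\delta$. Apply this same process from every starting point $x$. Let $X_r(x)$ be the flow in (F2), and let $G(x)$ be the expected cost. The function $G$ is Lipschitz uniformly in $\alpha$, and so is $V(t,\cdot)$. Itô's formula gives

$$v^\circ(t,x)=G(x)-\mathbb E\int_t^T\tilde{\mathcal H}(v^\circ,\alpha_r)(r,X_r(x))\,dr. \tag{8.12}$$

The image of $\rho_\delta(\cdot-x_0)\mu$ under $X_r$ has the random density

$$\chi_r=\frac{\rho_\delta(\cdot-x_0)}{\det DX_r}\circ X_r^{-1}$$

with respect to $\mu$. The kernel satisfies $|D^j\rho_\delta|\le C\delta^{-j}\rho_\delta$ for $j\le s$. By the chain rule, $|D^j\chi_r|\le\Theta_r^j\chi_r$ for $1\le j\le s$, where

$$\Theta_r=C\delta^{-1}\big(1+\|DX_r\|_{C^s}+\|(DX_r)^{-1}\|_\infty\big)^{l}$$

and $l$ depends only on $n$ and $s$. By (F2), $\mathbb E\,\Theta_r^{2s}\le C\delta^{-2s}$.

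For each $r$ and each outcome, the action $\alpha_r$ does not depend on $x$. We may therefore apply (8.10) pathwise, with $a=\alpha_r$ and $\chi=\chi_r$. Integrate (8.12) against $\rho_\delta(x-x_0)\mu(dx)$, and use $\int\operatorname{dist}(x,0)\,\rho_\delta\,d\mu\le C\delta$. This gives

$$(\rho_\delta*v^\circ)(t,x_0)\le V(t,x_0)+C\delta+C\tau\delta^{-2s}.$$

Since $\tau=\delta^{2s+1}$, $v^\circ\ge V$ and $V(t,\cdot)$ is Lipschitz, we conclude that

$$\sup_{\bar Q}\rho_\delta*|v^\circ-V|\le C\delta,\qquad\text{and hence}\qquad\sup_t\int|v^\circ-V|(t,\cdot)\,d\mu\le C\delta. \tag{8.13}$$

**Fourth part.** We show that every run approaches $(v^\circ,u^\circ)$. Take $\lambda\ge\max(4K/\gamma,1/T)$, so that $q\le\gamma/4$ and $\mu_1\le2\nu$. The constants $C_i$ below may depend on $\delta$ and $\gamma$, but not on $\lambda$ or $\Pi$.

We first need an $L^2$ version of (3.4). For $u\in\Pi$ and a critic $v$, the function $g=V^u-v$ is $C^{1,2}$ by (F1). It satisfies $L^u(g^2)\ge-2g\,\tilde{\mathcal H}(v,u)$. Dynkin's formula and (3.3) give

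$$\int g^2d\nu_u\le\int g(T,\cdot)^2d\mu+2\Lambda^{-1}\|g\|_{L^2(\mu_1)}\|\tilde{\mathcal H}(v,u)\|_{L^2(\mu_1)}.$$

Using $\nu\le2\nu_u$ and $\mu_1\le2\nu$, and solving the quadratic inequality, we obtain

$$\|V^u-v\|_{L^2(\nu)}\le6\,\mathcal R_2(v,u). \tag{8.14}$$

Define $A(u)=\Lambda[\mathcal M_\tau(v^\circ,u)-\mathcal M_\tau(v^\circ,u^\circ)]$. By (8.8) and (8.9),

$$\frac\tau2\|u-u^\circ\|_*^2\le A(u)\le C_1\big(\|u-u^\circ\|_*+\|u-u^\circ\|_*^2\big). \tag{8.15}$$

Put $A_k=A(u_k)$, $\bar A=\inf_\Pi A$, $b_k=\|V^{u_k}-v^\circ\|_{L^2(\nu)}$ and $e_k^\circ=\|v_k-v^\circ\|$. Apply (8.14) with $v=v^\circ$, and then (8.9) and (8.15). Since $\Lambda\ge\lambda$,

$$b_k^2\le C_2\lambda^{-2}A_k. \tag{8.16}$$

For the critic, (8.2) gives $e^\circ_{k+1}\le(1-\gamma/2)e^\circ_k+2b_k+2\varepsilon_k$. By convexity of the square and (8.16),

$$(e^\circ_{k+1})^2\le(1-\gamma/2)(e_k^\circ)^2+C_3(\lambda^{-2}A_k+\varepsilon_k^2). \tag{8.17}$$

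Also $|\mathcal M(v_k,u_k)|\le2(e_k^\circ+b_k)$ by (3.4). So (3.1) and (8.14) give

$$\|v_{k+1}-v^\circ\|_{L^2(\nu)}\le12e_k^\circ+13b_k+6\varepsilon_k. \tag{8.18}$$

For the actor, integration by parts in $x$ shows that

$$\Lambda\big[\mathcal M_\tau(v,u)-\mathcal M_\tau(v,u^\circ)\big]=A(u)+\int(\kappa_u-\kappa_{u^\circ})(v-v^\circ)\,d\mu_1 .$$

By (8.7), (8.15) and Young's inequality, the last integral is at most $\frac\gamma4A(u)+C_4\|v-v^\circ\|^2_{L^2(\nu)}$ in absolute value. Subtract $\mathcal M_\tau(v_{k+1},u^\circ)$ from both sides of (3.2) and multiply by $\Lambda$:

$$(1-\tfrac\gamma4)A_{k+1}\le(1+\tfrac\gamma4)\big[(1-\gamma)A_k+\gamma\bar A\big]+2C_4\|v_{k+1}-v^\circ\|^2_{L^2(\nu)}+\Lambda\varepsilon_k .$$

Now use (8.1) with $\gamma/4$ in place of $q$, together with (8.16) and (8.18):

$$A_{k+1}\le(1-\gamma/2)A_k+C_5\big[(e_k^\circ)^2+\lambda^{-2}A_k+\varepsilon_k^2\big]+2\bar A+2\Lambda\varepsilon_k. \tag{8.19}$$

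Set $F_k=A_k+(4C_5/\gamma)(e_k^\circ)^2$ and $C_6=C_5(1+4C_3/\gamma)$. Choose $\lambda_0\ge\max(4K/\gamma,1/T)$ with $C_6\lambda_0^{-2}\le\gamma/4$. For $\lambda\ge\lambda_0$, (8.17) and (8.19) give

$$F_{k+1}\le(1-\gamma/4)F_k+2\bar A+2\Lambda\varepsilon_k+C_6\varepsilon_k^2 .$$

Iterating and using (8.15), we obtain $F_k\le C'\Delta_k$, where $C'$ may now depend on $\lambda$. After enlarging $C'$,

$$\|u_k-u^\circ\|_*+\|v_k-v^\circ\|\le C'\Delta_k^{1/2}.$$

The time weight is bounded below on $[0,T]$. Together with (8.9), this bounds $\sup_{\bar Q}|V^{u_k}-v^\circ|$ and $\int_0^T\!\int|v_k-v^\circ|\,d\mu\,dt$ by $C'\Delta_k^{1/2}$. Adding (8.13) proves (3.6). $\square$
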